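# SpecCover: Provably Optimal Joint Draft Distributions under Bounded Logit Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-Draft Speculative Decoding (MDSD) speeds up a large language model by proposing several candidates for each token. Optimal verification is well understood once the joint distribution of the candidates is fixed. However, that distribution is still chosen by hand, usually by independent sampling, sampling without replacement, or building around hub tokens as in SpecHub. We ask which distribution needs the fewest drafts to eliminate rejection when the draft model's logit errors are bounded. We answer this exactly, for every draft model and every system of bounds on differences of logit errors. The minimum is $\lceil\kappa\rceil$, where $\kappa$ is the sum over tokens of the largest probability each can have under the bounds. We present SpecCover, a lossless sampling-verification method that attains this minimum. For the main error models, it takes expected time $O(\kappa|\mathcal V|)$ on a vocabulary $\mathcal V$. SpecHub's distribution is the unique optimum when all the uncertainty lies in the top token's logit. In other settings, SpecCover needs quadratically or exponentially fewer drafts than standard distributions, even when those are verified optimally.

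## 1 Introduction

A large language model normally produces one token per forward pass. Speculative decoding (Leviathan et al., 2023; Chen et al., 2023) produces more by checking the proposals of a cheap draft model in parallel, without changing the output distribution. MDSD proposes $k$ candidates at each position (Z. Sun et al., 2023; Miao et al., 2024). An MDSD method therefore has two parts: a joint draft distribution $Q$ and a verifier.

Most of the theory concerns the verifier. For a given $Q$, the best acceptance rate has an exact formula (Hu et al., 2025), and for independent drafts it can be approached by convex minimization (Thomas and Pal, 2025). R. Sun et al. (2024) observed that $Q$ is also a design variable. Their method, SpecHub, puts the draft model's top token in every pair of drafts. When that token has probability above $1/2$, SpecHub is at least as good as every verifier of two independent drafts.

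This raises the question of which $Q$ is best, and when the best one has a hub. The sampler does not see the target distribution, so the answer depends on how the draft model can be wrong.

In this paper, we describe the draft model's accuracy by bounds on its logit errors. We then find the smallest number of drafts that allows every target within the bounds to be accepted with probability one. For example, suppose every draft logit is within $\varepsilon$ of the target logit, and put $M=e^{2\varepsilon}$. For a draft distribution $q$, some $k$-draft method eliminates rejection **if and only if**

$$\sum_{x}\frac{Mq(x)}{1+(M-1)q(x)}\le k. \tag{1}$$

The general theorem also allows a separate error bar for each token, one-sided errors, and errors that vary smoothly over the embedding space. The minimum ranges over all joint draft distributions and all lossless verifiers.

We attain it with SpecCover. The method starts from the tokens that could win a Gumbel-max draw under some permitted target. This set has the optimal size on average, but its size is random. We show how to remove the fluctuation without losing acceptance or changing any token's chance of being drafted.

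The theorem explains hubs: SpecHub and its greedy extension are the unique optima when the hub logits are unknown and all other logits are exact. Under other bounds, the standard choices can be far from optimal. For a Zipf draft distribution, SpecCover needs $O(\sqrt M)$ drafts where independent and hub drafts need $\Omega(M)$. When the target is an unknown sharpening of the draft distribution, the gap can be exponential, including against sampling without replacement.

## 2 Background and Related Work

We first fix notation for one decoding step.

**Multi-Draft Speculative Sampling.** Let $\mathcal V$ be a vocabulary of $n$ tokens, $p$ the target distribution, and $q$ a draft distribution with full support. The sampler draws a set $D\subseteq\mathcal V$ from a distribution $Q$ that does not depend on $p$. It *uses $k$ drafts* if $|D|\le k$ always. The verifier then sees $p$ and the sampler's random choices, and outputs a token $Y$. It is *lossless* if $Y\sim p$, and its *acceptance rate* is $\mathbb P(Y\in D)$. All verifiers below are lossless.

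**Optimal Verification.** Maximizing the acceptance rate is the problem of Optimal Transport with Membership Cost (OTM) of Z. Sun et al. (2023). Hu et al. (2025) show that, for every $Q$ and $p$, its value is

$$1+\min_{H\subseteq\mathcal V}\big(p(H)-\mathbb P(D\subseteq H)\big). \tag{2}$$

Thus acceptance one requires an inequality for every subset of the vocabulary.

**Existing Draft Distributions.** The standard choices are $k$ independent samples from $q$, and $k$ samples without replacement (Jeon et al., 2024). The *greedy* distribution of Hu et al. (2025) takes the top $k-1$ tokens together with one sample from $q$ restricted to the others. For $k=2$, this is SpecHub's distribution on unordered pairs.

**Exponential Races.** Let $E_x$, $x\in\mathcal V$, be independent $\mathrm{Exp}(1)$ variables, called *clocks*. The *winner* $\arg\min_x E_x/p(x)$ has distribution $p$. This is the Gumbel-max trick. Throughout, $c/0=\infty$ for $c>0$.

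## 3 Mathematical Formulation of Draft Design

We define the error model in Section 3.1, state the main theorem in Section 3.2, and apply it in Section 3.3.

### 3.1 Bounded Logit Error

Write $\mathrm{err}(x)=\log p(x)-\log q(x)$. Logits matter only up to a common shift, so we bound differences:

$$\mathrm{err}(x)-\mathrm{err}(y)\le d(x,y),\qquad d(x,y)\in[0,\infty].$$

The function $d$ need not be symmetric. Setting $w(x,y)=e^{-d(x,y)}q(y)/q(x)$ gives a form that also allows zeros in $p$:

$$\mathcal P=\{p:\ p(y)\ge w(x,y)\,p(x)\ \text{ for all }x,y\}. \tag{3}$$

Replacing $d$ by its shortest-path distances leaves $\mathcal P$ unchanged. We may therefore assume

$$w(x,x)=1,\qquad w(x,z)\ge w(x,y)\,w(y,z). \tag{4}$$

For any nonnegative matrix $w$ satisfying (4), we call (3) a *ratio class*. We say that $Q$ *covers* $\mathcal P$ if every $p\in\mathcal P$ can be verified with acceptance rate one.

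### 3.2 The Optimal Number of Drafts

Define

$$m(x)=\frac1{\sum_y w(x,y)},\qquad \kappa=\sum_x m(x).$$

Summing the inequalities in (3) over $y$ gives $p(x)\le m(x)$. Equality holds for $p^x=m(x)\,w(x,\cdot)$, which belongs to $\mathcal P$ by (4). Hence $m(x)$ is the largest permitted probability of $x$, and $\kappa\ge1$ is the Shtarkov sum of the class (Shtarkov, 1987).

**Theorem 1 (Optimal Draft Distribution).** *Let $\mathcal P$ be any ratio class.*

1. *Every $Q$ that covers $\mathcal P$ satisfies $\mathbb P(x\in D)\ge m(x)$ for all $x$.*
2. *SpecCover covers $\mathcal P$, satisfies $\mathbb P(x\in D)=m(x)$ for all $x$, and always has $|D|\in\{\lfloor\kappa\rfloor,\lceil\kappa\rceil\}$.*

*In particular, $k$ drafts can cover $\mathcal P$ if and only if $k\ge\kappa$.*

*Proof.* See Appendix B.3. ∎

The first part is elementary and holds for any class of targets. For general classes it is far from tight, as an example of Cubitt et al. (2011) shows. Let $q$ be uniform with $n$ even, and allow all $p\le 2q$. The Shtarkov sum is $2$. However, the target can be uniform on any half of the vocabulary, so a covering $D$ needs more than $n/2$ tokens. Theorem 1 says that bounds on logit differences never produce such a gap.

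### 3.3 Error Models and Hubs

In Table 1, tokens are numbered in decreasing order of $q$, and $F_x=q(1)+\dots+q(x)$.

| Class | Permitted targets | $w(x,y)$, $x\ne y$ | $m(x)$ |
|---|---|---|---|
| Interval | $p\propto v$, where $0<l_x\le v_x\le u_x$ | $l_y/u_x$ | $\dfrac{u_x}{u_x+\sum_{y\ne x}l_y}$ |
| Uniform | Interval with $l=q$, $u=Mq$ | $\dfrac{q(y)}{Mq(x)}$ | $\dfrac{Mq(x)}{1+(M-1)q(x)}$ |
| Sharpening | $p(x)/q(x)$ nonincreasing in $x$ | $\dfrac{q(y)}{q(x)}\mathbf 1[y<x]$ | $q(x)/F_x$ |

*Table 1: Three ratio classes.*

**Uniform Error.** The second row gives (1). The left side of (1) increases continuously from $1$ to $n$ as $M$ grows. Given a budget $k<n$, we can solve for the $M$ that gives equality. The resulting sampler depends only on $q$ and $k$, and no $k$-draft method tolerates a larger error.

**Sharpening.** This class contains every lower-temperature, top-$j$ and nucleus version of $q$. Since $q(x)/F_x\le\ln(F_x/F_{x-1})$ for $x\ge2$, we have $\kappa\le1+\ln(1/q(1))$. Two drafts therefore cover every sharpening whenever the top token has probability at least $1/e$.

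**Hidden-State Error.** Suppose the two models share output embeddings $h_x$, and their final hidden states are within Euclidean distance $\varepsilon$. Then $p$ lies in the class with $d(x,y)=\varepsilon\|h_x-h_y\|_2$, for which

$$\kappa=\sum_x\frac{q(x)}{\sum_y q(y)e^{-d(x,y)}}.$$

This is the similarity-sensitive diversity of order zero of $q$ (Leinster and Cobbold, 2012).

**Corollary 1 (When Hubs Are Optimal).** *In a covering distribution of minimum expected size, a token is always drafted if and only if $\mathcal P$ contains the point mass on that token.*

*Moreover, let $H$ be a set of $k-1<n$ tokens, and permit exactly the targets that are proportional to $q$ outside $H$. Then the only covering $k$-draft distribution consists of $H$ and one sample from $q$ restricted to $\mathcal V\setminus H$.*

*Proof.* By Theorem 1, minimum expected size forces $\mathbb P(x\in D)=m(x)$ for all $x$. This gives the first claim. For the second, take $d=0$ between tokens outside $H$ and $d=\infty$ for all other distinct pairs. Then $m=1$ on $H$ and $m(x)=q(x)/(1-q(H))$ elsewhere, so $\kappa=k$. A covering $k$-draft distribution must contain $H$ and exactly one further token, whose law is given by $m$. ∎

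Taking $H$ to be the top tokens gives SpecHub and the greedy distribution.

## 4 SpecCover

SpecCover samples in three stages and then verifies. Pseudocode is in Appendix B.1.

**Contenders.** Draw clocks $E$ and define

$$T_x(E)=\min_y\frac{E_y}{w(x,y)},\qquad R(E)=\{x:T_x(E)=E_x\}.$$

We call $R$ the set of *contenders*. It contains the winner for every $p\in\mathcal P$, and $\mathbb P(x\in R)=m(x)$. Its size has mean $\kappa$ but can be as large as $n$.

**Pairing.** We match an oversized contender set with an undersized one *contained in it*. Two facts make this possible. First, adding a positive multiple of a row of $w$ to the clocks never removes a contender. Second, a suitable random addition turns the law of $R$ into exactly its size-biased law.

A short random walk, built from this move and its reversal, produces sets $R_-\subseteq R_+$ and a weight $\lambda\in[0,1]$ such that

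$$(1-\lambda)|R_-|+\lambda|R_+|=\kappa. \tag{5}$$

Choosing $R_+$ with probability $\lambda$, and $R_-$ otherwise, reproduces the law of $R$.

**Rounding.** We draft every token of $R_-$, and each token of $R_+\setminus R_-$ with probability $\lambda$. By (5), systematic sampling (Madow, 1949) does this with $\lfloor\kappa\rfloor$ or $\lceil\kappa\rceil$ tokens.

**Verification.** The verifier computes a winner for each of the two sets. If the winner for $R_+$ lies in $R_+\setminus R_-$, it is returned exactly when it was drafted. Otherwise it is returned with probability $\lambda$. The fallback is the winner for $R_-$, which is always drafted when $p\in\mathcal P$.

**Analysis.** Sampling takes at most $2\lceil\kappa\rceil+1$ evaluations of $T$ in expectation. The expected total time is $O(\kappa n)$ for the classes in Table 1, and $O(\kappa n^2)$ for a general matrix $w$ (Appendix B.5). Linear overhead therefore does not require a sparse $Q$.

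The output is exact even when the error bounds are wrong.

**Theorem 2 (Arbitrary Targets).** *SpecCover is lossless for every $p$. Its acceptance rate is at least*

$$\sum_x\frac{p(x)}{1+\sum_y\big(w(x,y)p(x)-p(y)\big)_+}. \tag{6}$$

*Given any $p'\in\mathcal P$, the same drafts can also be verified in time $O(n)$ with acceptance rate at least $1-\mathrm{TV}(p,p')$.*

*Proof.* See Appendices B.3 and B.4. ∎

With fewer than $\kappa$ drafts, the construction still gives the best possible guarantee per token.

**Theorem 3 (Every Budget).** *Fix a ratio class $\mathcal P$ and an integer $k\ge1$. The largest $\rho$ for which some $k$-draft method satisfies*

$$\mathbb P(Y=x,\ x\in D)\ge\rho\,p(x)\quad\text{for all }p\in\mathcal P\text{ and }x\in\mathcal V$$

*is $\min(1,k/\kappa)$.*

*Proof.* See Appendix C.1. ∎

## 5 Comparisons

We now compare SpecCover with the standard draft distributions. All comparisons are analytical.

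### 5.1 Setup

Each baseline drafts from $q$ as in Section 2 and uses its optimal verifier. The resulting bounds therefore apply to every lossless verifier for that distribution, including recursive rejection sampling and SpecTr.

### 5.2 Main Comparisons

**Tolerated Logit Error.** Table 2 uses two drafts and the example $q=(0.5,0.3,0.2)$ from the SpecHub paper. It reports the largest uniform class that each distribution covers.

| | Independent | SpecHub | Without replacement | **SpecCover** |
|---|---|---|---|---|
| Largest $M$ | $9/4$ | $8/3$ | $34/9$ | $\mathbf{4.456}$ |
| Largest $\varepsilon$ | $0.405$ | $0.490$ | $0.665$ | $\mathbf{0.747}$ |

*Table 2: Thresholds for zero rejection, derived in Appendix D. Decimals are rounded.*

**Number of Drafts.** On large vocabularies, the gaps can be unbounded.

**Theorem 4 (Superiority over Standard Draft Distributions).**

1. *Let $q(i)\propto i^{-2}$ on $n\ge M$ tokens. SpecCover covers the uniform class with at most $\lceil2\sqrt M\rceil$ drafts. Independent sampling needs at least $M/2$, and the greedy distribution needs at least $M/8$.*
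2. *Let $q$ be uniform on $n$ ordered tokens. SpecCover covers the sharpening class with $\lceil\sum_{i\le n}1/i\rceil$ drafts. With $k\le n$ drafts, the worst-case acceptance rate is at most $k/n$ for sampling with or without replacement, and at most $3\sqrt{k/n}$ for the greedy distribution.*

*Proof.* See Appendix D. ∎

### 5.3 Extensions

**Allowing Rare Rejections.** For the classes in Table 1, tolerating a small rejection rate saves few drafts.

**Theorem 5 (Stability).** *For an interval or sharpening class, any method with acceptance rate at least $1-\delta$ on the whole class has $\mathbb E|D|\ge(1-4\sqrt\delta)\,\kappa$.*

*Proof.* See Appendix C.2. ∎

**Scaling to Token Trees.** Running SpecCover at every node gives the tree of smallest expected size that is always accepted to a prescribed depth. The lower bound also applies to methods that verify whole blocks at once. See Theorem 6 in Appendix C.3.

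## 6 Related Work

**Multi-Draft Speculative Decoding.** Our starting point is the proposal of R. Sun et al. (2024) to redesign $Q$. The closest result on zero rejection is due to Khisti et al. (2025), who characterize the targets accepted with probability one by two independent drafts. Hu et al. (2025) and Thomas and Pal (2025) analyze or compute optimal verification for given draft distributions, and Weng et al. (2026) treat multiple steps. Sharma (2026) gives divergence certificates under which a draft passes a given acceptance criterion. To our knowledge, the optimization over all $Q$ under logit-error bounds has not been studied.

**Couplings and Channel Simulation.** The lower bound in Theorem 1 is known in other language. Makur and Singh (2024) couple a family of distributions so that the *expected* number of distinct samples equals the Shtarkov sum. They assume that the second-largest probabilities of the tokens sum to at most one. Cubitt et al. (2011) show that the ceiling of the Shtarkov sum is the message alphabet size needed to simulate a channel with non-signalling assistance. They also show that shared randomness can require more.

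Theorem 1 closes this gap for every channel with rows $p^x$, including the exponential mechanism on any finite metric space. The two parties share the sampler's randomness, and the sender transmits the position of $Y$ in $D$.

**Techniques.** Exponential races were used for speculative decoding by Daliri et al. (2024) and Kobus and Gündüz (2025). Using bounds to discard Gumbel-max candidates goes back at least to Maddison et al. (2014). Our contenders resemble the cluster centers of Miller et al. (2013), and interval classes come from robust Bayesian analysis (DeRobertis and Hartigan, 1981). The Gamma law in Lemma 2 is analogous to the chi-square law for Gaussian projections onto cones (see McCoy and Tropp, 2014). Combining an undersized solution with an oversized one recalls the rounding of Jain and Vazirani (2001). Our main technical step is the monotone size-bias move of Lemma 3, which makes the two sets nested and the rounding lossless.

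## 7 Conclusion

We determined the smallest number of drafts that eliminates rejection under arbitrary bounds on differences of logit errors. It is the ceiling of an explicit sum, and SpecCover attains it with exact sampling and verification. Hub distributions are the optimal solutions for one such system of bounds, and the same construction solves all the others.

## Limitations

We have not measured speedups on language models. For a weak draft model, valid error bounds may make $\kappa$ large. When $k<\kappa$, Theorem 3 settles the guarantee per token, but we do not determine the best worst-case *total* acceptance rate. We also do not claim that our verifier is optimal outside $\mathcal P$. In the sharpening comparison, SpecCover uses knowledge of the class that the baselines do not use. Running times are expected values in the real-arithmetic model.

## References

- C. Chen et al. 2023. Accelerating large language model decoding with speculative sampling. arXiv:2302.01318.
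- T. Cubitt, D. Leung, W. Matthews, and A. Winter. 2011. Zero-error channel capacity and simulation assisted by non-local correlations. *IEEE Trans. Inf. Theory*. arXiv:1003.3195.
- M. Daliri, C. Musco, and A. T. Suresh. 2024. Coupling without communication and drafter-invariant speculative decoding. arXiv:2408.07978.
- L. DeRobertis and J. A. Hartigan. 1981. Bayesian inference using intervals of measures. *Ann. Statist.*
- Z. Hu et al. 2025. Towards optimal multi-draft speculative decoding. *ICLR*.
- K. Jain and V. Vazirani. 2001. Approximation algorithms for metric facility location and k-median problems using the primal-dual schema and Lagrangian relaxation. *J. ACM*.
- W. Jeon et al. 2024. Recursive speculative decoding: Accelerating LLM inference via sampling without replacement. arXiv:2402.14160.
- A. Khisti et al. 2025. Multi-draft speculative sampling: Canonical decomposition and theoretical limits. *ICLR*. arXiv:2410.18234.
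- S. Kobus and D. Gündüz. 2025. Speculative sampling via exponential races. arXiv:2504.15475.
- T. Leinster and C. Cobbold. 2012. Measuring diversity: The importance of species similarity. *Ecology*.
- Y. Leviathan, M. Kalman, and Y. Matias. 2023. Fast inference from transformers via speculative decoding. *ICML*.
- C. Maddison, D. Tarlow, and T. Minka. 2014. A* sampling. *NeurIPS*.
- W. Madow. 1949. On the theory of systematic sampling, II. *Ann. Math. Statist.*
- A. Makur and J. Singh. 2024. Doeblin coefficients and related measures. *IEEE Trans. Inf. Theory*. arXiv:2309.08475.
- M. McCoy and J. Tropp. 2014. From Steiner formulas for cones to concentration of intrinsic volumes. *Discrete Comput. Geom.*
- X. Miao et al. 2024. SpecInfer: Accelerating large language model serving with tree-based speculative inference and verification. *ASPLOS*.
- G. Miller, R. Peng, and S. C. Xu. 2013. Parallel graph decompositions using random shifts. *SPAA*.
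- A. Sharma. 2026. When is a draft accepted? A theory of acceptance in speculative decoding. arXiv:2606.30265.
- Y. Shtarkov. 1987. Universal sequential coding of single messages. *Probl. Inf. Transm.*
- R. Sun, T. Zhou, X. Chen, and L. Sun. 2024. SpecHub: Provable acceleration to multi-draft speculative decoding. arXiv:2411.05289.
- Z. Sun et al. 2023. SpecTr: Fast speculative decoding via optimal transport. *NeurIPS*. arXiv:2310.15141.
- R. Thomas and A. Pal. 2025. Global resolution: Optimal multi-draft speculative sampling via convex minimization. arXiv:2511.15898.
- Y. Weng, Q. Hu, and T. Yairi. 2026. UniVer: A unified perspective for multi-step and multi-draft speculative decoding. arXiv:2605.04543.

## A Structure of the Race

Write $w_x=w(x,\cdot)$, and let $\|\cdot\|$ denote the sum of coordinates. Thus $\|w_x\|=1/m(x)$. For every $E\in(0,\infty)^{\mathcal V}$, we have $0<T\le E$ and

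$$y\in R(E)\iff E_z\ge w(y,z)E_y\ \text{ for all }z. \tag{7}$$

**Lemma 1 (Contenders).**

1. *For $p\in\mathcal P$, every minimizer of $E_y/p(y)$ lies in $R(E)$. In particular, $R(E)$ is nonempty.*
2. *For independent $\mathrm{Exp}(1)$ clocks, $\mathbb P(x\in R)=m(x)$.*
3. *$R(E)\subseteq R(E+tw_x)$ for all $x$ and all $t\ge0$.*

*Proof.* If $y$ is a minimizer, then $E_z\ge E_y\,p(z)/p(y)\ge w(y,z)E_y$ for all $z$. This proves the first claim. Conditioning on $E_x=t$ in (7) gives

$$\mathbb P(x\in R)=\int_0^\infty e^{-t\|w_x\|}\,dt=m(x).$$

Finally, if $y\in R(E)$, then (4) and (7) give

$$E_z+t\,w(x,z)\ge w(y,z)\big(E_y+t\,w(x,y)\big)\quad\text{for all }z.\qquad∎$$

Define the *state* of $E$ as $S(E)=(R,\varphi)$, where $\varphi=T/\|T\|$. For a state $s=(R,\varphi)$, write $|s|=|R|$. Let $\mu$ be the law of $S(E)$ under independent $\mathrm{Exp}(1)$ clocks. By Lemma 1, $\int|s|\,d\mu=\kappa$.

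**Lemma 2 (Gamma Law).** *Given $R$, the variables $\|T\|$, $\varphi$ and $(E_x-T_x)_{x\notin R}$ are independent. The first is $\mathrm{Gamma}(|R|,1)$, and the last consists of independent $\mathrm{Exp}(1)$ variables.*

*Proof.* Fix $A$ with $\mathbb P(R=A)>0$. For $\xi\in(0,\infty)^A$, put

$$\tau_x(\xi)=\min_{y\in A}\frac{\xi_y}{w(x,y)}\qquad(x\in\mathcal V).$$

Let $C_A$ be the set of $\xi$ for which $\tau(\xi)$ is finite and agrees with $\xi$ on $A$. This set is closed under positive scaling. We claim that

$$R(E)=A\iff E_A\in C_A\ \text{ and }\ E_x>\tau_x(E_A)\text{ for all }x\notin A, \tag{8}$$

and that $T(E)=\tau(E_A)$ in this case.

Suppose $R(E)=A$. The minimum defining $T_x$ is attained at a winner for $p^x$, which lies in $A$ by Lemma 1. Hence $T=\tau$, and the right side of (8) follows.

Conversely, assume the right side. For $y\in A$ and any $x,z$,

$$E_y\ge w(x,y)\tau_x\ge w(z,y)\,w(x,z)\tau_x.$$

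Therefore $E_z\ge\tau_z\ge w(x,z)\tau_x$ for all $z$, which gives $T_x\ge\tau_x$. The reverse inequality holds by definition. So $T=\tau$ and $R=A$, proving the claim.

Now use the coordinates $\xi=E_A$ and $G_x=E_x-\tau_x(\xi)$ for $x\notin A$. For each fixed $\xi$ this is a translation, so it preserves Lebesgue measure. On $\{R=A\}$, the density of the clocks becomes

$$e^{-\|\tau(\xi)\|}\,e^{-\|G\|}\quad\text{on}\quad C_A\times(0,\infty)^{\mathcal V\setminus A}.$$

Thus the $G_x$ are independent exponentials, independent of $\xi$.

The map $\tau$ is homogeneous of degree one. For any measurable $B$, the volume of

$$\{\xi\in C_A:\ \|\tau(\xi)\|\le r,\ \tau(\xi)/\|\tau(\xi)\|\in B\}$$

is therefore $r^{|A|}\sigma(B)$ for a finite measure $\sigma$. The joint law of $(\|T\|,\varphi)$ is then proportional to $r^{|A|-1}e^{-r}\,dr\,\sigma(d\varphi)$. ∎

For $j\in\{0,1\}$, define a random clock vector $\mathrm{Lift}_j(R,\varphi)$ as follows. Draw $r\sim\mathrm{Gamma}(|R|+j,1)$, form $r\varphi$, and add an independent $\mathrm{Exp}(1)$ variable to each coordinate outside $R$. By (8), the result has state $(R,\varphi)$ and satisfies $T=r\varphi$.

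Multiplying the $\mathrm{Gamma}(i,1)$ density by $r$ gives $i$ times the $\mathrm{Gamma}(i+1,1)$ density. Lemma 2 therefore shows that

$$\mathrm{Lift}_0\text{ maps }\mu\text{ to }e^{-\|E\|}dE,\qquad \mathrm{Lift}_1\text{ maps }|s|\,\mu\text{ to }\|T(E)\|\,e^{-\|E\|}dE. \tag{9}$$

We use two moves between states.

- **Up from $s$.** Draw $E=\mathrm{Lift}_0(s)$. Pick $x$ with probability $m(x)/\kappa$, and draw $t$ exponential with mean $m(x)$. Return $S(E+tw_x)$.
- **Down from $s'$.** Draw $E'=\mathrm{Lift}_1(s')$. Pick $x$ with probability $T_x(E')/\|T(E')\|$, and draw $t$ uniform on $(0,T_x(E'))$. Return $S(E'-tw_x)$.

By Lemma 1, Up never removes a contender and Down never adds one.

**Lemma 3 (Monotone Size Bias).** *As measures on pairs of states,*

$$\kappa\,\mu(ds)\,\mathrm{Up}(s,ds')=|s'|\,\mu(ds')\,\mathrm{Down}(s',ds). \tag{10}$$

*In particular, Up maps $\kappa\mu$ to $|s|\mu$, and Down maps $|s|\mu$ to $\kappa\mu$.*

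*Proof.* By (9), on the left side the triple $(x,t,E)$ has density

$$\kappa\,e^{-\|E\|}\cdot\frac{m(x)}\kappa\cdot\frac{e^{-t/m(x)}}{m(x)}=e^{-\|E+tw_x\|}.$$

Substitute $E'=E+tw_x$. All coordinates of $E$ are positive exactly when $t<T_x(E')$. So $(x,t,E')$ has density $e^{-\|E'\|}\,\mathbf 1[0<t<T_x(E')]$.

On the right side, its density is

$$\|T(E')\|\,e^{-\|E'\|}\cdot\frac{T_x(E')}{\|T(E')\|}\cdot\frac{\mathbf 1[0<t<T_x(E')]}{T_x(E')},$$

which is the same. On both sides, $(s,s')=(S(E'-tw_x),S(E'))$. ∎

## B Properties of SpecCover

### B.1 Pseudocode Implementation of SpecCover

**Padding.** Correctness holds for any real $\kappa$, but the bound on running time uses an integer. If $\kappa$ is not an integer, fix a token $x_0$ and add a dummy token $\bot$ with

$$w(\bot,\bot)=1,\qquad w(x,\bot)=0,\qquad w(\bot,x)=\beta\,w(x_0,x)\quad(x\in\mathcal V).$$

Condition (4) still holds, and $m$ is unchanged on $\mathcal V$. Choose $\beta>0$ so that $m(\bot)=1/(1+\beta\|w_{x_0}\|)$ equals $\lceil\kappa\rceil-\kappa$.

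Targets are extended by $p(\bot)=0$, which preserves both membership in the class and the value of (6). We run the algorithms on the padded class and delete $\bot$ from $D$. The result has $\lfloor\kappa\rfloor$ or $\lceil\kappa\rceil$ tokens.

**Algorithm 1: Sampling with SpecCover**

1. Draw independent $\mathrm{Exp}(1)$ clocks $E$, and set $s=S(E)$.
2. Form a pair $(s_-,s_+)$.
   - If $|s|=\kappa$, set $s_-=s_+=s$.
   - If $|s|<\kappa$, set $s_-=s$ and apply Up repeatedly. After each move, stop with probability $(1-\kappa/i)_+$, where $i$ is the current size. Let $s_+$ be the final state.
   - If $|s|>\kappa$, set $s_+=s$ and apply Down repeatedly. After each move, stop with probability $(1-i/\kappa)_+$. Let $s_-$ be the final state.
3. Let $R_\pm$ be the contender sets of $s_\pm$. Set $\lambda=(\kappa-|R_-|)/(|R_+|-|R_-|)$, or $\lambda=0$ if $|s|=\kappa$.
4. Set $c(x)=(1-\lambda)\mathbf 1[x\in R_-]+\lambda\mathbf 1[x\in R_+]$.
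5. Lay half-open intervals of lengths $c(x)$ end to end. Draw $U$ uniformly from $[0,1)$, and return the set $D$ of tokens whose intervals meet $U+\mathbb Z$.

**Algorithm 2: Verification with SpecCover**

1. Using fresh randomness, let $Y_\pm$ be the winners for $p$ under the clocks $\mathrm{Lift}_0(s_\pm)$.
2. If $Y_+\in R_+\setminus R_-$, return $Y_+$ when $Y_+\in D$, and return $Y_-$ when $Y_+\notin D$.
3. Otherwise, return $Y_+$ with probability $\lambda$ and $Y_-$ with probability $1-\lambda$.

### B.2 The Pairing Walk

**Lemma 4 (Balanced Nested Pairs).** *For every ratio class, step 2 of Algorithm 1 stops almost surely. Its output satisfies $R_-\subseteq R_+$ and (5). For every bounded measurable $f$,*

$$\mathbb E\big[(1-\lambda)f(s_-)+\lambda f(s_+)\big]=\int f\,d\mu. \tag{11}$$

*If $\kappa$ is an integer, the expected number of moves is at most $2\kappa$.*

*Proof.* **Termination.** Let $N$ be the number of moves. Weight each upward walk by its initial deficit $(\kappa-|s|)_+$. Let $\nu_j$ be the resulting measure of the state from which move $j+1$ is made, counting only walks that make this move. Then

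$$\nu_0=(\kappa-|s|)_+\,\mu,\qquad \nu_{j+1}=\min(1,\kappa/|s|)\cdot(\nu_j\mathrm{Up}).$$

We show by induction that $\sum_{j\le J}\nu_j\le\kappa\mu$. This is clear for $J=0$. If it holds for $J$, then Lemma 3 gives

$$\sum_{j\le J+1}\nu_j\le(\kappa-|s|)_+\,\mu+\min(1,\kappa/|s|)\,|s|\,\mu=\kappa\mu.$$

Taking total masses yields $\mathbb E[(\kappa-|s|)_+N]\le\kappa$, where $s$ is the initial state.

For downward walks, use $\nu_0=(|s|-\kappa)_+\mu$ and $\nu_{j+1}=\min(1,|s|/\kappa)\cdot(\nu_j\mathrm{Down})$. The same induction bounds the partial sums by $|s|\mu$, because

$$(|s|-\kappa)_++\min(1,|s|/\kappa)\,\kappa=|s|.$$

So $\mathbb E[(|s|-\kappa)_+N]\le\kappa$. Both walks therefore stop almost surely. If $\kappa$ is an integer, every nonzero weight is at least one, so $\mathbb EN\le2\kappa$.

Nestedness follows from Lemma 1, and (5) follows from the definition of $\lambda$.

**Balance.** Record each walk from its smaller end to its larger end as $(s_0,\dots,s_j)$. Put $g_-=\kappa-|s_0|>0$ and $g_+=|s_j|-\kappa>0$. On records of length $j$, upward and downward walks induce the measures

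$$W_\uparrow=\mu(ds_0)\prod_{i=1}^{j}\mathrm{Up}(s_{i-1},ds_i)\ \prod_{i=1}^{j-1}\min\Big(1,\frac\kappa{|s_i|}\Big)\cdot\frac{g_+}{|s_j|},$$

$$W_\downarrow=\mu(ds_j)\prod_{i=1}^{j}\mathrm{Down}(s_i,ds_{i-1})\ \prod_{i=1}^{j-1}\min\Big(1,\frac{|s_i|}\kappa\Big)\cdot\frac{g_-}{\kappa}.$$

Applying (10) $j$ times gives

$$\mu(ds_0)\prod_{i=1}^j\mathrm{Up}(s_{i-1},ds_i)=\Big(\prod_{i=1}^j\frac{|s_i|}\kappa\Big)\,\mu(ds_j)\prod_{i=1}^j\mathrm{Down}(s_i,ds_{i-1}).$$

Substituting this into $W_\uparrow$ shows that $g_-W_\uparrow=g_+W_\downarrow$. Given the record, the walk therefore started at $s_+$ with probability $g_-/(g_-+g_+)=\lambda$, and at $s_-$ otherwise. The same is trivially true when no move is made. Since the starting state has law $\mu$, (11) follows. ∎

### B.3 Correctness

**Losslessness for every $p$.** Given $(s_-,s_+)$, step 5 includes each token $x$ with probability $c(x)$. In particular, $R_-\subseteq D$, and each token of $R_+\setminus R_-$ is drafted with probability $\lambda$. Given the same pair, $D$ is independent of $(Y_-,Y_+)$.

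Now condition on $(s_-,s_+,Y_-,Y_+)$. In either branch, Algorithm 2 selects $Y_+$ with probability exactly $\lambda$. Let $f_x(s)$ be the probability that $x$ wins for $p$ under $\mathrm{Lift}_0(s)$. By (11) and (9),

$$\mathbb P(Y=x)=\mathbb E\big[(1-\lambda)f_x(s_-)+\lambda f_x(s_+)\big]=\int f_x\,d\mu=p(x).$$

**Proof of Theorem 1.** If $Q$ covers $\mathcal P$, verifying the target $p^x$ gives

$$\mathbb P(x\in D)\ge\mathbb P(Y=x)=m(x).$$

For SpecCover, the intervals in step 5 have total length $\kappa$ by (5), and each has length at most one. Hence $|D|\in\{\lfloor\kappa\rfloor,\lceil\kappa\rceil\}$. Applying (11) to the indicator of $x\in R$ gives $\mathbb P(x\in D)=\mathbb E\,c(x)=m(x)$.

Let $p\in\mathcal P$. Lemma 1 gives $Y_-\in R_-\subseteq D$ and $Y_+\in R_+$. If $Y_+\in R_-$, both possible outputs are drafted. Otherwise, $Y_+$ is returned only when it is drafted. Thus $Y\in D$ almost surely. ∎

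### B.4 Acceptance Rate

We complete the proof of Theorem 2. For arbitrary $p$, the probability of acceptance given $(s_-,s_+,Y_-,Y_+)$ is at least

$$(1-\lambda)\mathbf 1[Y_-\in R_-]+\lambda\mathbf 1[Y_+\in R_+].$$

By (11) and (9), the expectation of this quantity is the probability that the winner of an ordinary race lies in $R(E)$.

A token $x$ with $p(x)>0$ both wins and is a contender when

$$E_y\ge E_x\max\big(p(y)/p(x),\,w(x,y)\big)\quad\text{for all }y.$$

Integrating over $E_x$, this has probability

$$\frac{p(x)}{\sum_y\max\big(p(y),\,w(x,y)p(x)\big)}.$$

Summing over $x$ gives (6).

For the last claim, run Algorithm 2 with $p'$ to obtain $Y'\in D$ with law $p'$. Keep $Y'$ with probability $\min(1,p(Y')/p'(Y'))$. Otherwise, sample from the distribution proportional to $(p-p')_+$. This is ordinary speculative sampling, so the output has law $p$ and $Y'$ is kept with probability $1-\mathrm{TV}(p,p')$. ∎

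### B.5 Running Time

Each move needs one evaluation of $T$, one row of $w$, and $O(n)$ further operations. After padding, Lemma 4 bounds the expected number of evaluations by $2\lceil\kappa\rceil+1$. Rounding and verification take $O(n)$ time.

For a general $w$, computing $m$ or $T$ takes $O(n^2)$ time. For interval and sharpening classes, respectively,

$$T_x=\min\Big(E_x,\ u_x\min_y\frac{E_y}{l_y}\Big)\qquad\text{and}\qquad T_x=q(x)\min_{y\le x}\frac{E_y}{q(y)}.$$

These formulas and those in Table 1 take $O(n)$ time, given the token order in the sharpening case. Padding only adds $T_\bot=\min(E_\bot,T_{x_0}/\beta)$.

## C A Discussion on Fewer Drafts and Deeper Trees

### C.1 Budgets below $\kappa$

**Proof of Theorem 3.** Clearly $\rho\le1$. The target $p^x$ forces $\mathbb P(x\in D)\ge\rho\,m(x)$, and summing gives $k\ge\rho\kappa$. If $k\ge\kappa$, Theorem 1 attains $\rho=1$.

Suppose $k<\kappa$, and put $\rho=k/\kappa$. Run Algorithm 1 without padding, using the lengths $\rho\,c(x)$ in step 5. Then $|D|=k$.

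For $p\in\mathcal P$, draw $Y_\pm$ as in Algorithm 2, and condition on $(s_-,s_+,Y_-,Y_+)$. The event $\{Y_+\in D\}$ has probability at least $\rho\lambda$, and $\{Y_-\in D\}$ has probability $\rho$. With additional randomness, we can therefore choose

- an event $G_+\subseteq\{Y_+\in D\}$ of probability $\rho\lambda$, and
- an event $G_-\subseteq\{Y_-\in D\}\setminus G_+$ of probability $\rho(1-\lambda)$.

Return $Y_\pm$ on $G_\pm$. Elsewhere, return $Y_+$ with probability $\lambda$ and $Y_-$ otherwise.

By (11), the output is $x$ and $G_+\cup G_-$ occurs with probability $\rho\,p(x)$. The output is $x$ and neither event occurs with probability $(1-\rho)p(x)$. Hence $Y\sim p$. Since $Y\in D$ on $G_+\cup G_-$, the required bound holds. ∎

### C.2 Small Rejection Rates

**Proof of Theorem 5.** Put $\eta=\sqrt\delta$. The case $\eta=0$ is Theorem 1 and the case $\eta\ge1/4$ is trivial, so assume $0<\eta<1/4$. For every $p\in\mathcal P$ and $B\subseteq\mathcal V$,

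$$\mathbb E|D\cap B|\ge\mathbb P(Y\in B\cap D)\ge p(B)-\delta. \tag{12}$$

Let $B=\{i,\dots,j\}$ be a run of consecutive tokens, and write $m(B)=\sum_{x\in B}m(x)$. We claim that some permitted target gives $B$ odds at least $m(B)$.

For an interval class, use the weights $u$ on $B$ and $l$ elsewhere. The odds are $u(B)/l(\mathcal V\setminus B)\ge m(B)$. For the sharpening class, use $p^j$. The odds are $q(B)/F_{i-1}\ge m(B)$. In both cases,

$$p(B)\ge\frac{m(B)}{1+m(B)}\ge m(B)-m(B)^2.$$

The values $m(x)$ are nonincreasing in the sharpening class. In an interval class, we may reorder the tokens to make them so. For each token with $m(x)\ge\eta$, applying (12) to $p^x$ gives $\mathbb P(x\in D)\ge(1-\eta)m(x)$.

Split the remaining tokens into runs with $m(B)\in[\eta,2\eta)$, leaving a remainder of total less than $\eta$. For each run, (12) gives $\mathbb E|D\cap B|\ge(1-3\eta)m(B)$. Since $\kappa\ge1$,

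$$\mathbb E|D|\ge(1-3\eta)(\kappa-\eta)\ge(1-4\eta)\kappa.\qquad∎$$

### C.3 Token Trees

Assign a ratio class to each prefix of length less than $L$, and write $m(\cdot\mid x^{1:t})$ for its largest token probabilities. A target model is *permitted* if each of its next-token distributions lies in the corresponding class.

**Theorem 6 (Optimal Trees).** *Let $\mathcal T$ be a random prefix-closed tree whose law does not depend on the target. Suppose that, for every permitted target, its first $L$ tokens can be coupled with $\mathcal T$ so that they always form a path in $\mathcal T$. Then, for all $t\le L$,*

$$\mathbb P(x^{1:t}\in\mathcal T)\ge\prod_{i=1}^t m(x^i\mid x^{1:i-1}).$$

*Running SpecCover independently at each node satisfies the hypothesis and attains equality for all prefixes simultaneously.*

*Proof.* Given $x^{1:t}$, choose a permitted target that maximizes the probability of $x^i$ after $x^{1:i-1}$ for each $i\le t$. It generates this prefix with the stated product probability. Whenever it does, the prefix must lie in $\mathcal T$.

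Equality for SpecCover follows from Theorem 1 and independence across nodes. To verify, apply Algorithm 2 from the root downward. The randomness at a node is independent of the decisions that lead to it. Each step therefore has the correct conditional law and selects a drafted child. ∎

## D Comparing SpecCover to Standard Draft Distributions

**Derivation of Table 2.** In the uniform class, the largest probability of a set $B$ is $Mq(B)/(1+(M-1)q(B))$. By (2), $Q$ covers the class exactly when

$$\mathbb P(D\cap B=\emptyset)\le\frac{1-q(B)}{1+(M-1)q(B)}\quad\text{for all }B.$$

For two independent drafts, the left side is $(1-q(B))^2$. The condition becomes $M\le1+1/(1-q(B))$ for nonempty proper $B$, which gives $9/4$.

For two distinct drafts among three tokens, only singletons matter. SpecHub misses the three tokens with probabilities $(0,\,2/5,\,3/5)$. Sampling without replacement misses them with probabilities $(9/56,\,13/40,\,18/35)$. The third token is the binding one in both cases, giving $8/3$ and $34/9$.

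For SpecCover, equality in (1) reduces to $3M^3-47M-56=0$, whose positive root is approximately $4.456$.

**Proof of Theorem 4.** For the first part, write $q(i)=\gamma/i^2$, where $1/2<\gamma\le1$. Then $m(i)\le\min(1,M/i^2)$, so

$$\kappa\le\int_0^\infty\min(1,M/t^2)\,dt=2\sqrt M.$$

Since $n\ge M$, we have $(M-1)q(n)\le1$. Any covering distribution must therefore satisfy

$$\mathbb P(n\in D)\ge m(n)\ge Mq(n)/2.$$

Independent sampling has $\mathbb P(n\in D)\le kq(n)$, so it needs $k\ge M/2$.

For the greedy distribution, the claim is immediate if $k>n/2$. Otherwise,

$$\sum_{i\ge k}q(i)\ge\gamma\int_k^{2k}t^{-2}\,dt\ge\frac1{4k}.$$

Hence $\mathbb P(n\in D)\le4kq(n)$, and $k\ge M/8$.

For the second part, $m(i)=1/i$, which gives the count for SpecCover. The class contains the point mass on token $1$. Sampling with or without replacement drafts that token with probability at most $k/n$.

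For the greedy distribution, take the target that is uniform on the first $j=\lceil\sqrt{kn}\rceil$ tokens, where $k\le j\le n$. Acceptance requires either that $Y$ is a hub or that the one random draft lies among these $j$ tokens. The acceptance rate is therefore at most

$$\frac{k-1}{j}+\frac{j-k+1}{n-k+1}\le\frac kj+\frac jn\le3\sqrt{\frac kn}.\qquad∎$$
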